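# Learning and Comparing Linear Graph Patterns over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is an edge-labeled graph in which some edges are distinct variables, each replaceable by a graph. Okada, Matsumoto, Uchida, Suzuki and Shoudai learn unions of such patterns from equivalence and restricted subset queries, assuming infinitely many edge labels. We ask whether these queries can be answered efficiently when the set of labels is finite, and whether a learner of one pattern needs them. We consider unordered trees and two-terminal series parallel (TTSP) graphs. First we show that one pattern is exactly learnable in polynomial time from a positive example with $n$ edges and at most $7n^2$ membership queries. One label suffices for TTSP graphs and two suffice for trees. In these cases, two patterns have the same language only if they are isomorphic. Next we show that, over every finite alphabet, inclusion between the languages of two linear patterns is EXPTIME-complete for unordered trees and PSPACE-complete for TTSP graphs. The only counterexample to an inclusion between two tree patterns can have doubly exponential size.

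## 1 Introduction

Tree and series parallel structures occur in semistructured documents, electrical networks and schedules. A query learning algorithm for such data becomes a data mining tool only when its oracles are implemented. This paper studies the cost of the oracles for linear graph patterns.

A linear graph pattern $g$ is a graph whose edges are constants, labeled from an alphabet $\Lambda$, or mutually distinct variables. Its language $L(g)$ consists of the graphs obtained by replacing the variables with graphs of the same structural class. Okada et al. [15] studied finite unions of these languages in the exact learning model of Angluin [3]. Their algorithm uses equivalence queries and restricted subset queries, and it assumes that $\Lambda$ is infinite. Under this assumption an unused label can stand for a variable, so inclusion of languages reduces to pattern matching [15, Lemma 1]. For unordered trees and two-terminal series parallel (TTSP) graphs, two of their main examples, the oracles then run in polynomial time.

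We ask the following question. *If $\Lambda$ is finite, can these oracles still be implemented efficiently, and does a learner of one pattern need them?* Both answers are negative, the first unconditionally for trees and unless $\mathrm{P}=\mathrm{PSPACE}$ for TTSP graphs.

Firstly, we identify one pattern in polynomial time from one positive example and $O(n^2)$ membership queries (Theorem 1). Here $\Lambda$ is arbitrary for TTSP graphs and has at least two labels for trees. The difficulty is that unordered branches can exchange roles from one query to the next, and no unused label is available to mark them. We overcome it by simulating a separate oracle for each branch. It follows that equality of two pattern languages is isomorphism of the patterns.

Secondly, we prove that deciding $L(g)\subseteq L(f)$ is EXPTIME-complete for unordered trees and PSPACE-complete for TTSP graphs, for every finite $\Lambda$ (Theorem 2). The input is just two linear patterns, and $g$ needs only one variable. Thus equality of tree pattern languages is easy, while inclusion is provably intractable.

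As for earlier work on these patterns, polynomial time matching algorithms are given in [12,17,18]. Unordered tree patterns are efficiently inferable from positive data when $\Lambda$ is infinite [17]. For ordered trees, learning from one example and queries is studied in [11]. Amoth et al. [1] showed that unordered tree patterns with repeated leaf variables are not efficiently learnable from equivalence and subset queries under one-to-one onto matching. To our knowledge, neither of our theorems was known for any finite alphabet.

As for other pattern languages, inclusion between two linear string patterns over at least three letters reduces to matching (see [16]). With repeated variables, equality of string pattern languages is easy [2] and inclusion is undecidable [9]. For XPath tree patterns, inclusion and equivalence are both coNP-complete [13]. Higher complexities are known once disjunction or a schema is added [8,14]. EXPTIME-completeness is also known for ground reducibility by a set of terms [7,10] and for inclusion between grammars of series parallel graphs [4]. Our lower bounds need no repeated variable, union, schema or grammar.

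Section 2 gives the definitions and the matching rules. Section 3 presents the learning algorithm. Section 4 determines the complexity of the oracles. Section 5 summarizes the results and lists open problems.

## 2 Preliminaries

### 2.1 Linear Graph Patterns

Let $\Lambda$ be a nonempty finite alphabet, and fix $a\in\Lambda$. Since the variables of a linear pattern are distinct, we write each of them as $*$. A single edge is denoted by its label. Vertices are unlabeled, and isomorphic objects are identified. We consider two classes.

- $\mathcal{TTSP}$ is generated from single directed edges by series composition $G\cdot H$ and parallel composition $G\parallel H$. Each member has a source and a sink.
- $\mathcal{UT}$ consists of the rooted unordered trees with at least one edge. Here $G\parallel H$ identifies the two roots. For a label $\ell$, the tree $\ell\cdot H$ has a new root joined to the root of $H$ by an edge $\ell$.

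The operation $\cdot$ binds more tightly than $\parallel$, and $G^k$ denotes $G\parallel\dots\parallel G$ with $k$ copies. A *pattern* is a member of the class with labels in $\Lambda\cup\{*\}$. A *graph* is a pattern without variables. The *size* $|p|$ is the number of edges of $p$, including variables.

Every pattern is of exactly one of three *kinds*: an edge, a *chain* $G\cdot H$, or a *bundle* $G\parallel H$. A bundle is the parallel composition of a unique multiset of non-bundles, called its *parts*. A chain in $\mathcal{TTSP}$ is the series composition of a unique sequence of non-chains, called its parts. The parts of a chain $\ell\cdot H$ in $\mathcal{UT}$ are $\ell$ and $H$.

The *subpatterns* of $p$ are $p$, its parts, their parts, and so on. The *branches* of a bundle are its parts. A non-bundle is its own only branch.

### 2.2 Graph Languages over $\Lambda$

An *instance* of $p$ is obtained by replacing each variable $(u,v)$ with a graph of the same class. In $\mathcal{TTSP}$, the source of this graph is identified with $u$ and its sink with $v$. In $\mathcal{UT}$, its root is identified with the parent $u$, and any one of its other vertices with the child $v$. The *language* $L(p)$ is the set of instances of $p$. For a finite set $S$ of patterns, let $L(S)=\bigcup_{p\in S}L(p)$.

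A branch is *open* if it is $*$ or, in $\mathcal{UT}$ only, has the form $*\cdot r$. A graph $G$ *covers* a pattern with branches $p_1,\dots,p_k$ if we can choose $k$ of the branches of $G$, say $G_1,\dots,G_k$, with $G_i\in L(p_i)$ for all $i$.

**Lemma 1.** *Let $p$ be a pattern and $G$ a graph.*

1. *$G\in L(p)$ if and only if $G$ covers $p$ and either $p$ has an open branch or $G$ and $p$ have equally many branches.*
2. *Let $p$ be a chain in $\mathcal{TTSP}$ with parts $p_1,\dots,p_k$. Then $G\in L(p)$ if and only if $G$ is a chain whose sequence of parts can be cut into $k$ nonempty blocks so that the $i$-th block is a single member of $L(p_i)$ whenever $p_i\ne *$.*
3. *In $\mathcal{UT}$, we have $L(c\cdot p)=c\cdot L(p)$ for $c\in\Lambda$. A non-bundle belongs to $L(*\cdot p)$ if and only if it has the form $c\cdot H$, where $H$ covers $p$ or covers $*\cdot p$.*

*Proof.* A tree belongs to $L(*\cdot p)$ exactly when the subtree at some non-root vertex covers $p$. This gives (3), whose first assertion is immediate.

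The instances of $p$ are the parallel compositions of instances of its branches. A branch that is not open has only non-bundles as instances. A graph is an instance of an open branch exactly when one of its own branches is. This gives (1).

In (2), a part other than $*$ is a constant edge or a bundle, so its instances are non-chains. A part $*$ yields an arbitrary nonempty block. □

By dynamic programming and bipartite matching, Lemma 1 gives the known polynomial time test for $G\in L(p)$.

Some papers require the vertex identified with $v$ to be a leaf. Then "$H$ covers $p$" in (3) becomes "$H\in L(p)$", and the proofs of both theorems remain valid.

**Lemma 2.** *Let $G$ and $p$ be both bundles or both chains, with parts $G_1,\dots,G_k$ and $p_1,\dots,p_k$. For chains in $\mathcal{UT}$, assume $|G|\le|p|$. Then $G\in L(p)$ if and only if $G_i\in L(p_{\pi(i)})$ for all $i$, where $\pi$ is some permutation for bundles and the identity for chains.*

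*Proof.* For bundles and for chains in $\mathcal{TTSP}$, apply Lemma 1. For chains in $\mathcal{UT}$, an instance of size at most $|p|$ replaces every variable with a single edge. □

**Example.** In either class, let $\Lambda=\{a,b\}$, $R=a\cdot(a\parallel b\parallel a\cdot a)$, and
$$g=a\cdot(*\parallel *)\parallel R\parallel R,\qquad f=a\cdot(*\parallel a)\parallel a\cdot(*\parallel b)\parallel a\cdot(*\parallel *\cdot *).$$
Every instance of the first branch of $g$ matches some branch of $f$, and $R$ matches all three. Hence $L(g)\subseteq L(f)$. The inclusion fails when a third label is added. So the reduction of inclusion to matching fails over finite alphabets even without unions.

### 2.3 Learning Model

Let $T$ be a target set of patterns. A *membership query* asks whether a graph belongs to $L(T)$. For a finite set $S$ of patterns, a *restricted subset query* asks whether $L(S)\subseteq L(T)$, and a *restricted equivalence query* asks whether $L(S)=L(T)$. The unrestricted versions return a counterexample with each negative answer.

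In Section 3, the target is one pattern $p_*$. The learner receives one positive example $G\in L(p_*)$ and asks only membership queries. The example cannot be omitted, because the lower bound of [15, Section 4] already applies to single patterns without variables.

## 3 Learning a Graph Language from Membership Queries

In this section, for $\mathcal{UT}$ only, we assume that $\Lambda$ contains a label $b\ne a$.

The *base* $\bar p$ of a pattern $p$ is obtained by replacing every variable with the edge $a$. The *weight* of a graph is the pair consisting of its size and its number of edges not labeled $a$. Weights are compared lexicographically. Clearly,

$$\bar p\text{ is the unique graph of minimum weight in }L(p).\tag{1}$$

The algorithm LEARN_PATTERN in Fig. 1 first finds the base of the target and then locates the variables. The second task cannot be done by testing edges one at a time. For example, $*\cdot a\parallel a\cdot *$ and $*\cdot *\parallel a\cdot a$ have the same base, and both accept every relabeling of one edge of it.

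We use the following terms. A *neighbor* of $G$ is a member of the class obtained by deleting one edge, contracting one edge, or changing one label other than $a$ to $a$. The *probe* is the edge $b$ in $\mathcal{UT}$. In $\mathcal{TTSP}$, it is $a\parallel a$ when the edge under test is a part of a chain, and $a\cdot a$ otherwise. For a bundle with parts $B_1,\dots,B_k$, a *group* is a maximal set $I$ of indices whose parts are isomorphic. Their common part is denoted by $B_I$.

```
Algorithm LEARN_PATTERN
Given:  a membership oracle for the target and a positive example G.
Output: the target pattern.
 1. while the oracle accepts some neighbor G' of G do G := G';
 2. output RECOVER(G).

Procedure RECOVER(B)
Given:  the base B of a pattern p and a membership oracle for L(p).
 3. if B is an edge then
 4.    if B = a and the probe is accepted then return * else return B;
 5. let B_1, ..., B_k be the parts of B;
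 6. if B is a chain then
 7.    foreach i do run RECOVER(B_i), answering each query y
          by asking about B with y in place of B_i
 8. else foreach group I, in order of nonincreasing weight of B_I, do
 9.    X := ∅;  A_j := ∅ for all j;
10.    foreach i in I do run RECOVER(B_i); when it asks about y,
          call EXTEND(y) if y is not in X, and answer yes iff y is in A_i;
11. return B with each B_i replaced by the pattern returned for it.
```

**Fig. 1.** Algorithm LEARN_PATTERN. The procedure EXTEND is defined below.

First, we consider line 1, which is a standard shrinking step.

**Lemma 3.** *If the example has $n$ edges, then line 1 finds $\bar p_*$ with at most $6n^2$ queries.*

*Proof.* Suppose that $G\in L(p_*)$ and $G\ne\bar p_*$. Then some variable $(u,v)$ is replaced with a graph $H\ne a$. If $H$ is an edge, relabel it with $a$. If $H$ is a larger tree, contract an edge of $H$ other than the edge entering $v$. If $H$ is a larger TTSP graph, its construction contains a composition of two single edges, and we contract or delete one of them. In each case we obtain a neighbor in $L(p_*)$. So the loop can stop only at $\bar p_*$.

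The sum of the two coordinates of the weight is at most $2n$ and decreases in each step. A graph of size at most $n$ has at most $3n$ neighbors. □

Second, we consider lines 8–10. Let $I$ be the current group, and let $U$ be the set of indices $j$ such that $B_j$ is heavier than $B_I$. Patterns have already been returned for all $j\in U$. We maintain the following invariant.

> (†) The parts $p_1,\dots,p_k$ of $p$ can be numbered so that $\bar p_j=B_j$ for all $j$, the pattern returned for each index $j$ of an earlier group is $p_j$, and $A_j=L(p_j)\cap X$ for all $j\in I\cup U$.

The procedure EXTEND$(y)$ computes a new bit $e_j$ for each $j\in I\cup U$ as follows.

1. For $j\in U$, set $e_j=1$ if $y\in L(p_j)$ and $e_j=0$ otherwise. This needs no query.
2. For each $i\in I$, in order of nondecreasing $|A_i|$, let $D=\{j\in I\cup U\mid A_j\subseteq A_i\}$ and put
$$z_j=\begin{cases}\text{any element of }A_j\setminus A_i&\text{if }j\in(I\cup U)\setminus D,\\ y&\text{if }j=i,\text{ or }j\in D\text{ and }e_j\text{ has been set to }1,\\ B_j&\text{otherwise.}\end{cases}$$
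Ask about $z_1\parallel\dots\parallel z_k$. Set $e_i=1$ if it is accepted and $e_i=0$ otherwise.
3. Add $y$ to $X$, and to every $A_j$ with $e_j=1$.

Refining an unknown family of sets one point at a time is also the idea behind the reconstruction of coverage functions by Chakrabarty and Huang [5]. Here we have only a test for a perfect matching, and we spend one query on each member of the group.

**Lemma 4.** *Suppose that (†) holds and that $X\cup\{y\}$ consists of non-bundles. Then (†) holds after EXTEND$(y)$.*

*Proof.* Divide $I$ into *classes* of indices with equal sets $A_j$. Renumbering the parts of $p$ within a class preserves (†). For a class $K$, let $u_K$ be the number of $j\in K$ with $y\in L(p_j)$. It suffices to show that exactly $u_K$ members of $K$ receive the bit 1, since a renumbering within $K$ then makes all its bits correct. We use induction on the size of the common set $A_j$ of the class.

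All $i\in K$ have the same set $D$. The set $D\setminus K$ consists of indices in $U$ and of whole classes with smaller sets $A_j$. Their bits are computed before those of $K$, and by induction we may assume that they are correct. Let $E$ be the sum of these bits.

Consider the query for $i\in K$, and suppose that $c$ members of $K$ have received the bit 1 so far. We claim that the query is accepted if and only if $u_K>c$.

Suppose that $u_K>c$. For $j\notin K$ we have $z_j\in L(p_j)$. Within $K$, we have put $y$ in $c+1$ positions and $B_I$ in the others. The copies of $y$ can be assigned to distinct parts $p_j$, $j\in K$, that accept $y$, and $B_I$ belongs to every $L(p_j)$ with $j\in K$. By Lemma 2 the query is accepted.

Conversely, let $\pi$ be a permutation with $z_j\in L(p_{\pi(j)})$ for all $j$. We show that $z_j\notin L(p_l)$ whenever $j\notin D$ and $l\in D$.

- If $j\in I\cup U$, then $z_j\in X\setminus A_i$, whereas $L(p_l)\cap X\subseteq A_i$.
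- If $j\notin I\cup U$, then $z_j=B_j$ differs from $B_l$ and is not heavier than $B_l$. So (1) applies.

Thus $\pi$ permutes the complement of $D$, and hence it permutes $D$. At least $E+c+1$ positions in $D$ hold $y$, and exactly $E+u_K$ parts with indices in $D$ accept $y$. Therefore $u_K>c$.

By the claim, exactly the first $u_K$ members of $K$ receive the bit 1. □

Let $\rho=1$ for $\mathcal{UT}$ and $\rho=2$ for $\mathcal{TTSP}$.

**Lemma 5.** *Given $B=\bar p$ and an oracle for $L(p)$, RECOVER$(B)$ returns $p$ after at most $|B|^2$ queries. Each query has size at most $\rho|B|$. Unless $B$ is an edge, each query has the same kind as $B$.*

*Proof.* We use induction on $|B|$. The case of an edge is clear.

Let $B$ be a chain. By induction and the choice of the probe, each query in line 7 is a chain of size at most $\rho|B|$ with parts $B_1,\dots,y,\dots,B_k$. By Lemma 2, it is accepted exactly when $y\in L(p_i)$. So all recursive calls are correct, and they use at most $\sum_i|B_i|^2\le|B|^2$ queries.

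Let $B$ be a bundle, and consider a group $I$. If the earlier groups were handled correctly, then (†) holds after line 9. As long as (†) holds, all answers given to the call for $i\in I$ agree with one pattern whose base is $B_I$. By induction, this call asks at most $|B_I|^2$ queries, and each is a non-bundle of size at most $\rho|B_I|$. Hence Lemma 4 preserves (†), and all calls for the group terminate.

Now take a numbering that satisfies (†) at the end of the group. Every answer given to the call for $i$ agrees with $L(p_i)$ under this numbering. So that call returned $p_i$.

The group calls EXTEND at most $|I|\,|B_I|^2$ times, and each call asks $|I|$ queries. The total is at most
$$\sum_I\bigl(|I|\,|B_I|\bigr)^2\le\Bigl(\sum_I|I|\,|B_I|\Bigr)^2=|B|^2.$$
Finally, $z_j$ differs from $B_j$ only for $j\in I\cup U$, and then $|z_j|\le\rho|B_I|\le\rho|B_j|$. So each query is a bundle of size at most $\rho|B|$. □

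**Theorem 1.** *Let the class be $\mathcal{TTSP}$ with $|\Lambda|\ge1$, or $\mathcal{UT}$ with $|\Lambda|\ge2$. Given one positive example with $n$ edges, LEARN_PATTERN outputs the target pattern in polynomial time, using at most $7n^2$ membership queries.*

*Proof.* Correctness and the number of queries follow from Lemmas 3 and 5. There is one call of RECOVER for each occurrence of a subpattern in $\bar p_*$, so there are fewer than $2n$ calls. Each passes at most $n^2$ queries of size at most $2n$ to its caller. The caller's own work on one query is polynomial, since matching and isomorphism are decidable in polynomial time in both classes. □

**Corollary 1.** *Under the assumptions of Theorem 1, $L(g)=L(f)$ if and only if $g$ and $f$ are isomorphic. In particular, this equality is decidable in polynomial time.*

*Proof.* If $L(g)=L(f)$, then $\bar g=\bar f$ by (1). By Lemma 5, the same run of RECOVER returns both $g$ and $f$. □

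The assumption on trees is needed in Corollary 1. Over $\{a\}$, both $*\cdot a\cdot *$ and $*\cdot *\cdot *$ generate the trees of height at least three.

## 4 Hardness Results on the Oracles

In this section, $\Lambda$ is any fixed nonempty finite alphabet. We first prove the upper bounds. For the lower bounds, we describe computations by forbidden linear patterns, as in work on ground reducibility [7,10]. We then fold the union of these patterns into one pattern. Miklau and Suciu [13] perform such a folding for XPath with a different gadget.

**Lemma 6.** *For finite sets $S$ and $T$ of patterns, deciding $L(S)\subseteq L(T)$ is in EXPTIME for $\mathcal{UT}$ and in PSPACE for $\mathcal{TTSP}$.*

*Proof.* Let $\mathcal R$ be the set of subpatterns of the patterns in $S\cup T$. Let $N$ be the total number of their branches, which is linear in the input size. The *type* of a graph $G$ is $\{r\in\mathcal R\mid G\in L(r)\}$. We must decide whether some graph has a type that meets $S$ and misses $T$.

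Suppose that $H$ has more than $N+1$ branches. Keep $N+1$ of them, including witnesses for each member of $\mathcal R$ that $H$ covers. The resulting graph covers the same members of $\mathcal R$. By Lemma 1(1), it also has the same type. So it suffices to consider bundles with at most $N+1$ parts.

For $\mathcal{UT}$, Lemma 1 determines the types of $H$ and $c\cdot H$ from $c$ and the multiset of types of the branches of $H$. Start with the types of single edges. Repeatedly add the types of trees $c\cdot H$ obtained from multisets of at most $N+1$ known types. After at most $2^{|\mathcal R|}$ rounds, each taking exponential time, we have the types of all non-bundles. One further pass over these multisets gives the types of all trees.

For $\mathcal{TTSP}$, let an edge have *level* 0, and let any other pattern have level one more than the maximum level of its parts. The *$h$-type* of a graph records its kind, its label if it is an edge, and the members of its type of level at most $h$. The 0-types, and the $h$-types of edges, can be listed directly.

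For $h\ge1$, the $h$-type of a bundle is determined by the $(h-1)$-types of its parts. By Lemma 1(2), membership of a chain in the language of a chain $r$ of level at most $h$ is decided by a nondeterministic automaton with at most $|r|+1$ states, which reads the $(h-1)$-types of the parts.

We can therefore generate exactly the $h$-types of graphs of a prescribed kind by a nondeterministic recursive procedure. It generates the $(h-1)$-types of two or more parts of permitted kinds, one at a time. For a bundle it stores at most $N+1$ of them. For a chain it stores only the current state sets of the automata. The recursion has depth at most $N$ and uses polynomial space at each level. Savitch's theorem completes the proof. □

The next lemma removes unions.

**Lemma 7.** *Let $s$ be a pattern all of whose instances are chains, and let $q_1,\dots,q_t$ be chain patterns, where $t\ge2$. Put $R_i=a\cdot(\bar q_i\parallel\bar q_{i+1})$ and*
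$$\Phi(x)=a\cdot(a\parallel x)\parallel R_1\parallel\dots\parallel R_{t-1},\qquad f=a\cdot(*\parallel q_1)\parallel\dots\parallel a\cdot(*\parallel q_t).$$
*Then*
$$L(\Phi(s))\setminus L(f)=\{\Phi(G)\mid G\in L(s)\setminus L(\{q_1,\dots,q_t\})\}.$$

*Proof.* The instances of $\Phi(s)$ are the graphs $\Phi(G)$ with $G\in L(s)$, and each has $t$ branches. By Lemma 2 and $|q_j|\ge2$, the branch $a\cdot(a\parallel G)$ matches the $j$-th branch of $f$ exactly when $G\in L(q_j)$. Hence $\Phi(G)\in L(f)$ implies $G\in L(q_j)$ for some $j$.

Conversely, let $G\in L(q_j)$. Assign the first branch of $\Phi(G)$ to branch $j$ of $f$. Assign $R_i$ to branch $i$ if $i<j$, and to branch $i+1$ if $i\ge j$. This shows $\Phi(G)\in L(f)$. □

We use the following known result.

**Lemma 8.** (Chandra, Kozen and Stockmeyer [6]) *Alternating Turing machines accept exactly EXPTIME in polynomial space and exactly PSPACE in polynomial time.*

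Fix a one-tape alternating machine $M$ in the following standard form. Each nonhalting state is existential or universal and has exactly two transitions. On input $v$, the machine stays within $m$ cells, where $m$ is polynomial in $|v|$, and it halts on every path. For $\mathcal{TTSP}$, we also assume that it halts within $m$ steps.

**Computations as terms.** We use finite unordered terms over a fixed ranked alphabet $\Sigma$, consisting of:

- unary *cell symbols*, each a tape symbol or a pair of a state and a tape symbol;
- two unary *move symbols* $d_0,d_1$, naming the two transitions;
- three *markers* $\exists,\forall,\top$, of ranks $1,2,0$, for existential, universal and accepting states.

A configuration $C$ is a word of $m$ cell symbols. If it is reached by the move $d$, we write it as the downward path $d\,C\,\mu$, where $\mu$ is the marker of its state. One successor follows $\exists$, and both successors follow $\forall$. Starting with $d_0C_0$, where $C_0$ is the initial configuration, this turns each accepting computation tree into an *accepting term*.

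Let $\mathrm{next}_d(\alpha,\beta,\gamma)$ be the content, after the move $d$, of a cell holding $\beta$ with neighbors $\alpha$ and $\gamma$. A neighbor that is not a cell symbol is treated as a cell without the head. On impossible triples, the value is an arbitrary cell symbol.

We forbid the following words on downward paths. Here $?$ matches any symbol, $1\le k\le m$, $d$ is a move symbol, and $\sigma\in\Sigma$. In these words, exponents denote repetition.

- (F1) $d\;?^{k-1}\,\gamma\;?^{m-k}\,\sigma$, where the cell symbol $\gamma$ carries a state and $\sigma$ is not the marker of that state. For a rejecting state, every $\sigma$ is forbidden.
- (F2) $\exists\sigma$ and $\forall\sigma$, where $\sigma$ is not a move symbol.
- (F3) $\alpha\beta\gamma\;?^{m-k}\,d\;?^{k-1}\,\sigma$, where $\beta$ is a cell symbol, $\alpha,\gamma\ne\top$, and $\sigma\ne\mathrm{next}_d(\alpha,\beta,\gamma)$.

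We also forbid the following.

- (F4) A node $\forall$ whose two children carry the same move symbol.

**Lemma 9.** *A term beginning with $d_0C_0$ is accepting if and only if it avoids (F1)–(F4).*

*Proof.* In an accepting term, move symbols occur only immediately before configurations. This fixes the alignment of (F1) and (F3), and nothing forbidden occurs.

Conversely, suppose that a term avoids (F1)–(F4), and that a path has just spelled $d\,C$ for a configuration $C$. The last symbol is unary, so it has a child. By (F1), $C$ is not rejecting and this child is its marker. By (F2), all children of the marker are move symbols. By (F4), they are distinct if the marker is $\forall$.

Below each such move symbol, induction on $k$ and (F3) show that the $k$-th symbol exists and is the $k$-th cell of the corresponding successor of $C$. We can therefore repeat the argument. Since the term is finite, it is accepting. □

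**Terms as graphs.** Choose distinct integers $\nu(\sigma)\ge2$ for $\sigma\in\Sigma$. In either class, define the *code* of a term by
$$[\sigma(\tau_1,\dots,\tau_j)]=a\cdot\bigl(a^{\nu(\sigma)}\parallel[\tau_1]\parallel\dots\parallel[\tau_j]\bigr).$$

If a chain has the form $a\cdot H$ with $H$ a bundle, its *children* are the parts of $H$ that are chains. Other chains have no children. The *descendants* of a chain are the chain itself, its children, their children, and so on.

A chain is *locally correct* if it has the form $a\cdot(a^{\nu(\sigma)}\parallel H_1\parallel\dots\parallel H_j)$, where $j$ is the rank of $\sigma$ and the $H_i$ are chains. Thus a chain is a code exactly when all its descendants are locally correct.

**Lemma 10.** *From $v$ we can compute in polynomial time a pattern $s$ with one variable and a set $\mathcal F$ of chain patterns with the following properties. All instances of $s$ and of the members of $\mathcal F$ are chains. The codes of accepting terms are exactly the graphs in $L(s)$ that have no descendant in $L(\mathcal F)$.*

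*Proof.* We first exclude chains that are not locally correct. This is the step that uses the finiteness of $\Lambda$.

Let $\mathcal C=\{c\cdot *\mid c\in\Lambda\}$ for $\mathcal{UT}$, and $\mathcal C=\{*\cdot *\}$ for $\mathcal{TTSP}$. The languages of the members of $\Lambda\cup\mathcal C$ partition the non-bundles. Let $\kappa=2+\max_\sigma\nu(\sigma)$. Let $\mathcal D$ consist of $*^{\kappa+1}$ and all parallel compositions of between 1 and $\kappa$ members of $\Lambda\cup\mathcal C$, with repetitions allowed. The languages of the members of $\mathcal D$ partition all graphs.

Consequently, the chains are partitioned by the languages of the following patterns:

- in $\mathcal{UT}$, the patterns $c\cdot r$ with $c\in\Lambda$ and $r\in\mathcal D$;
- in $\mathcal{TTSP}$, the pattern $*\cdot *\cdot *$ and the patterns $r\cdot r'$ with $r,r'\in\mathcal D\setminus\{*\cdot *\}$.

In each of these languages, either all chains are locally correct or none is. Put the patterns of the second sort into $\mathcal F$. They do not depend on $v$.

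Next we translate words into patterns. Define
$$\langle\varepsilon\rangle=a\cdot *,\qquad\langle\top\rangle=a\cdot a^{\nu(\top)},\qquad\langle ?w\rangle=a\cdot(*\parallel\langle w\rangle),$$
$$\langle\sigma w\rangle=a\cdot(a^{\nu(\sigma)}\parallel\langle w\rangle)\ \text{ for unary }\sigma,\qquad\langle\forall w\rangle=a\cdot(a^{\nu(\forall)}\parallel\langle\varepsilon\rangle\parallel\langle w\rangle).$$
All instances of these patterns are chains, and $\langle\varepsilon\rangle$ accepts every code. In a code $a\cdot H$, the number of single-edge branches of $H$ determines the root symbol. By Lemma 1 and induction on the length of a word $w$ ending in a symbol of $\Sigma$, we have $[\tau]\in L(\langle w\rangle)$ exactly when a path starting at the root of $\tau$ spells $w$.

Add $\langle w\rangle$ to $\mathcal F$ for each word $w$ in (F1)–(F3). For (F4), add $a\cdot(a^{\nu(\forall)}\parallel\langle d\rangle\parallel\langle d\rangle)$ for both move symbols $d$. These are $O(m)$ patterns of size $O(m)$.

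Finally, let $s=\langle d_0C_0\rangle$. It has one variable, since all symbols of $d_0C_0$ are unary. A graph in $L(s)$ has no descendant in $L(\mathcal F)$ exactly when it is the code of a term that begins with $d_0C_0$ and avoids (F1)–(F4). Now apply Lemma 9. □

**Theorem 2.** *For every nonempty finite alphabet $\Lambda$, deciding $L(g)\subseteq L(f)$ for two linear patterns is EXPTIME-complete in $\mathcal{UT}$ and PSPACE-complete in $\mathcal{TTSP}$. This holds even if $g$ has exactly one variable.*

*Proof.* The upper bounds are Lemma 6. For the lower bounds, take $s$ and $\mathcal F$ from Lemma 10. We construct a set $Q$ of chain patterns such that

$$L(s)\setminus L(Q)\text{ is the set of codes of accepting terms.}\tag{2}$$

For $\mathcal{UT}$, let
$$Q=\mathcal F\cup\{*\cdot(*\parallel r)\mid r\in\mathcal F\}.$$
A tree belongs to $L(*\cdot(*\parallel r))$ exactly when some non-root vertex has at least two branches, one of them in $L(r)$. So every chain with a descendant in $L(\mathcal F)$ belongs to $L(Q)$. Conversely, in a code, every branch at a non-root vertex that is a chain is a descendant. So a code in $L(Q)$ has a descendant in $L(\mathcal F)$. Lemma 10 gives (2).

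For $\mathcal{TTSP}$, write ${\downarrow}r=a\cdot(*\parallel r)$, and let ${\downarrow}^i$ be the $i$-fold iteration of this operation. If all instances of $r$ are chains, then a chain belongs to $L({\downarrow}^i r)$ exactly when it has a descendant at depth $i$ in $L(r)$. Every node of an accepting term has depth less than $\Delta=(m+1)(m+2)$. Let
$$Q=\{{\downarrow}^i r\mid r\in\mathcal F,\ 0\le i<\Delta\}\cup\{{\downarrow}^{\Delta}(*\cdot *)\}.$$
A chain lies outside $L(Q)$ exactly when it has no descendant at depth $\Delta$ and no descendant in $L(\mathcal F)$. Again Lemma 10 gives (2).

Apply Lemma 7 to $s$ and $Q$, and put $g=\Phi(s)$. The patterns $g$ and $f$ are computable in polynomial time, and $g$ has one variable. By (2), $M$ accepts $v$ if and only if $L(g)\not\subseteq L(f)$. The theorem follows from Lemma 8, since EXPTIME and PSPACE are closed under complement. □

**Corollary 2.** *Answering restricted subset queries, and answering restricted equivalence queries, are EXPTIME-complete problems for $\mathcal{UT}$ and PSPACE-complete problems for $\mathcal{TTSP}$, even when the target is one pattern. For $\mathcal{UT}$, neither oracle can be implemented in time polynomial in the sizes of the target and the query.*

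*Proof.* We have $L(g)\subseteq L(f)$ exactly when $L(\{g,f\})=L(f)$. Apply Lemma 6, Theorem 2 and $\mathrm P\ne\mathrm{EXPTIME}$. □

For the unrestricted oracles, even writing down the answer can be infeasible.

**Corollary 3.** *For every $n$, there are patterns $g$ and $f$ of size polynomial in $n$ such that $L(g)\setminus L(f)$ consists of one graph. This graph has at least $2^{2^n}$ edges in $\mathcal{UT}$ and at least $2^n$ edges in $\mathcal{TTSP}$.*

*Proof.* For $\mathcal{UT}$, take a deterministic machine that, on input $1^n$, counts to $2^n$ in linear space and accepts. For $\mathcal{TTSP}$, take one that scans its input and accepts. Make each nonhalting state universal, with two copies of its transition. There is exactly one accepting term, and it has at least $2^{2^n}$ or $2^n$ leaves, respectively. Apply (2) and Lemma 7. □

## 5 Conclusion

Over a finite alphabet, the subset and equivalence oracles for linear graph patterns are complete for EXPTIME in the case of unordered trees and for PSPACE in the case of TTSP graphs. A learner of one pattern can do without them, provided that trees have at least two labels. One positive example and quadratically many membership queries determine the pattern itself. Table 1 summarizes the results.

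We have not settled learning or equality for unordered tree patterns over one label, where a language need not determine its pattern. We also do not know whether the quadratic number of queries in Theorem 1 is optimal.

**Table 1.** Results over finite alphabets and open problems

| Problem | $\mathcal{TTSP}$, any number of labels | $\mathcal{UT}$, at least two labels | $\mathcal{UT}$, one label |
|---|---|---|---|
| Learning one pattern from an example and membership queries | $7n^2$ queries | $7n^2$ queries | Open |
| $L(g)=L(f)$ | Polynomial time | Polynomial time | Open |
| $L(g)\subseteq L(f)$ | PSPACE-complete | EXPTIME-complete | EXPTIME-complete |
| Equality or inclusion of finite unions | PSPACE-complete | EXPTIME-complete | EXPTIME-complete |
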